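# How many stocks does it take to undo a penalized first pass? A semicircle law for two-pass regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the accuracy of every second-pass estimator that works from the output of a sparse first pass. The panel is balanced, the number of regressors is fixed, the design is well conditioned, and the errors are independent and Gaussian with known variances. Suppose that the first pass returns the time-invariant fit whenever the Wald statistic for time-variation is below $\tau^2$, and allow pricing errors of order $T^{-1/2}$, up to logarithms. With $n$ stocks and $T$ dates, the best attainable worst-case error for the cross-sectional component of the risk premia is then $\tau T^{-1/2}n^{-\psi}$, up to powers of $\log n$. The exponent $\psi$ is the mass that the semicircle law on $[-1,1]$ puts above $\pi\tau/(2\sqrt{\log n})$. Polynomial gains from the cross-section therefore start only at $n=\exp(\pi^2\tau^2/4)$, and the rate $\sqrt{nT}$ is lost even for a fixed threshold. Under exact no-arbitrage, the same law governs a portfolio loading estimated from the first pass of Bakalli, Guerrier and Scaillet, if there are at least two factors and the relevant regressor is orthogonal to the others. For the risk premia under exact no-arbitrage, we prove a weaker bound, which still excludes the rate $\sqrt{nT}$ under their oracle tuning.

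## 1 Introduction

The case for estimating risk premia from individual stocks rests on diversification. Each time-series regression is noisy, but the cross-sectional regression of Black, Jensen and Scholes (1972) and Fama and MacBeth (1973) pools thousands of them. The parameter that benefits is $\nu$, which describes the gap between the risk premia and the conditional means of the factors. In conditional factor models, Gagliardini, Ossola and Scaillet (2016, henceforth GOS) estimate it at rate $\sqrt{nT}$ from an Ordinary Least Squares (OLS) first pass.

Bakalli, Guerrier and Scaillet (2023, henceforth BGS) replace OLS by an adaptive Overlap Group-LASSO (aOGL), which shrinks each stock towards a time-invariant model. They establish an oracle property for the first pass and consistency, without a rate, for the second. One would like to keep the oracle property and recover the rate of GOS, if necessary with a second pass that corrects for selection.

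This paper studies how much any such correction can recover. We work in a balanced Gaussian panel with known variances and a well-conditioned design of fixed dimension, and obtain three results.

First, consider first passes that discard time-variation below a threshold $\tau$ on the scale of $t$-statistics. When small pricing errors are allowed, we find the best attainable rate for $\nu$, up to logarithms (Proposition 1). For the threshold $\tau^2=\log T$ of the Bayesian Information Criterion (BIC), no second pass improves the exponent in $T^{-1/2}$ until $n$ exceeds $T^{\pi^2/4}\approx T^{2.47}$. For a fixed threshold, the error $(nT)^{-1/2}$ is inflated by $\exp(\tau\sqrt{\log n})$.

Second, we give an example in which the same rate is sharp for the aOGL itself, under exact no-arbitrage (Proposition 2). The target is a loading coefficient of the equally-weighted portfolio. The example needs at least two factors and an orthogonality condition.

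Third, under exact no-arbitrage and without orthogonality, a false selection probability $\alpha\ge1/n$ leaves at most the information on $\nu$ of the order of $n\alpha\log(e/\alpha)$ stocks (Proposition 3). The oracle tuning of BGS is thus incompatible with uniform $\sqrt{nT}$-consistency, whatever the second pass. A randomized first pass attains this bound up to a logarithm, even with pricing errors.

Leeb and Pötscher (2008) and Pötscher (2009) show that a sparse estimator has poor maximal risk and yields large confidence sets in a single regression. They do not ask whether many such estimates can be combined to repair the damage. Lee, Liu, Sun and Taylor (2017) debias each LASSO fit before averaging, which requires going back to the data. Our problem is also related to publication bias, where only significant estimates are seen. Hedges (1984) treats a parametric version, and Andrews and Kasy (2019) prove nonparametric identification. Our upper bound uses the duality for linear functionals of Donoho and Liu (1991), which Polyanskiy and Wu (2019) combine with complex analysis in other problems. To our knowledge, the exponent found here and the constant $\pi^2/4$ are new.

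Section 2 sets out the model. Section 3 defines the two passes and states the results, and Section 4 tabulates the rates. Section 5 concludes. Appendix A contains the regularity conditions, and Appendices B to F the proofs.

## 2 Model specification

As in BGS, the excess return of stock $i$ at date $t$ is
$$R_{i,t}=a_{i,t}+b_{i,t}^\top f_t+\varepsilon_{i,t},\qquad b_{i,t}=A_i+B_iZ_{t-1}+C_iZ_{i,t-1},$$
with $K$ factors $f_t$, $p\ge1$ common instruments $Z_{t-1}$, and $q$ characteristics $Z_{i,t-1}$. No-arbitrage requires $a_{i,t}=b_{i,t}^\top\nu_t$. Here $\nu_t$ is affine in $Z_{t-1}$, with coefficients $\nu\in\mathbb R^{K(p+1)}$. Expanding the products gives the linear regression
$$R_{i,t}=\beta_i^\top x_{i,t}+\varepsilon_{i,t},\qquad \beta_i=(\beta_{1,i}^\top,\beta_{2,i}^\top)^\top\in\mathbb R^d.$$
The block $\beta_{1,i}$ holds the coefficients of $a_{i,t}$, and $\beta_{2,i}$ holds the entries of $A_i,B_i,C_i$. The no-arbitrage restriction becomes $\beta_{1,i}=\beta_{3,i}\nu$, where the matrix $\beta_{3,i}$ is linear in $\beta_{2,i}$.

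**Assumption A.1** (Gaussian balanced panel). *Every stock is observed at all $T$ dates. We condition on the regressors. The errors $\varepsilon_{i,t}$ are independent $N(0,\sigma_i^2)$, with $\sigma_i$ known.*

**Assumption A.2** (Size of the cross-section). *The dimensions $K,p,q$ are fixed, $n\to\infty$, and $n\le T^{\bar\gamma}$ for a fixed $\bar\gamma>0$.*

The target of the cross-sectional regression is
$$\nu^*=Q_{33}^{-1}Q_{31},\qquad Q_{33}=\frac1n\sum_i\beta_{3,i}^\top\beta_{3,i},\qquad Q_{31}=\frac1n\sum_i\beta_{3,i}^\top\beta_{1,i}.$$
It equals $\nu$ under no-arbitrage. Otherwise it is a pseudo-true value, as in Kan, Robotti and Shanken (2013) and GOS.

We consider three nested classes of arrays $(\beta_1,\dots,\beta_n)$, all subject to the bounds of Appendix A:

- in $\mathcal B_0$, the no-arbitrage restriction holds exactly;
- in $\mathcal B_1$, we have $\max_i\|\beta_{1,i}-\beta_{3,i}\nu\|\le(\log n)^2/\sqrt T$ for some $\nu$;
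- in $\mathcal B_\infty$, pricing errors are unrestricted.

The positive constants $c,C$ may change from line to line. They do not depend on $n$, $T$, or the threshold and level defined below.

## 3 Estimation and selection

### 3.1 First-pass regression

Let $R_i\in\mathbb R^T$ collect the returns of stock $i$. Let $\tilde\beta_i\in\mathbb R^d$ be its time-invariant fit, that is, OLS on the constant and the factors, completed with zeros. The full OLS estimator can be written as
$$\hat\beta_i^{\rm OLS}=\tilde\beta_i+L_iy_i,\qquad y_i\sim N(\theta_i,I_m),\qquad m=d-K-1.\tag{1}$$
Here $y_i$ is the standardized OLS estimate of the $m$ time-variation coefficients, so $\|y_i\|^2$ is their Wald statistic. The matrix $L_i$ is known, and $\|L_i\|\le C/\sqrt T$. The vectors $\tilde\beta_i$ and $y_i$ and the full OLS residuals are independent. We standardize so that $y_{i,1}$ is the $t$-statistic of the intercept term $Z_{t-1,1}$.

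A *first pass* reports an output $O_i=O_i(R_i,U_i)$ for each stock, where the $U_i$ are optional independent randomization devices. The maps $O_i$ may depend on all regressors and variances. Let $R_i^\dagger$ be the return vector obtained by keeping the time-invariant fit and reversing the sign of its residuals. This operation sends $y_i$ to $-y_i$.

**Definition** (Threshold and level). *A first pass has threshold $\tau$ if $O_i(R_i^\dagger,U_i)=O_i(R_i,U_i)$ whenever $\|y_i\|\le\tau$. It has level $\alpha$ if this identity holds on an event that is invariant under $R_i\mapsto R_i^\dagger$ and has probability at least $1-\alpha$ when $\theta_i=0$.*

The definition only requires that the sign of insignificant time-variation is lost. Its magnitude may be reported, and so may all the data of the other stocks. Threshold $\tau$ implies level $P(\chi^2_m>\tau^2)$.

The simplest example is the *pretest*,
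$$O_i=\tilde\beta_i+L_iy_i\mathbf 1\{\|y_i\|>\tau\}.$$
Subset selection by the Akaike criterion has threshold $\sqrt2$, and subset selection by BIC has threshold $\sqrt{\log T}$.

The aOGL of BGS minimizes
$$\frac1T\sum_t(R_{i,t}-\beta^\top x_{i,t})^2+2\delta\sum_g\|v_g^{\rm init}\|^{-\check\gamma}\|v_g\|\tag{2}$$
over decompositions of $\beta$ into an unpenalized time-invariant part and vectors $v_g$ supported in the groups $g$. The groups cover the $m$ time-variation coefficients, and $\check\gamma>0$ is fixed. We take for $(v_g^{\rm init})$ a decomposition of the OLS estimator that minimizes $\sum_g\|v_g\|$.

**Lemma 1** (Threshold of the aOGL). *Under Assumptions A.1 and B.1, let $O_i$ consist of the aOGL estimate, its squared residuals, and the OLS refit on the selected regressors. This first pass has threshold $c\sqrt T\,\delta^{1/(1+\check\gamma)}$.*

That output includes everything that the weighted second pass of BGS uses. Their oracle property assumes $T^{(1+\check\gamma)/2}\delta\to\infty$, which says exactly that the threshold in Lemma 1 diverges.

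### 3.2 Second-pass regression

A *second pass* is any function $\hat\vartheta$ of $O_1,\dots,O_n$, the regressors and the variances. For a given first pass, the minimax error for a target $\vartheta$ is
$$\mathcal R(\vartheta,\mathcal B)=\inf_{\hat\vartheta}\sup_{\mathcal B}\big(E\|\hat\vartheta-\vartheta\|^2\big)^{1/2}.$$
The rates involve the upper tail of the semicircle law:
$$\psi(x)=\frac2\pi\int_{\min(x,1)}^1\sqrt{1-u^2}\,du,\qquad r_n(\tau)=n^{-\psi\left(\pi\tau/(2\sqrt{\log n})\right)}.$$
The function $r_n$ increases from $n^{-1/2}$ at $\tau=0$ to $1$ at $\tau=(2/\pi)\sqrt{\log n}$. It appears on both sides of the problem, through the next two lemmas.

**Lemma 2** (Correction functions). *Let $n\ge2$, $\tau>0$ and $j\in\{1,2\}$. There is a measurable function $k_j:\mathbb R\to\mathbb R$ with $k_j(y)=y^j$ on $[-\tau,\tau]$ such that, for $\xi\sim N(0,1)$,*
$$\sup_y|k_j(y)|\le\sqrt n\,\tau^jr_n(\tau),\qquad \sup_\theta|Ek_j(\theta+\xi)|\le\tau^jr_n(\tau).$$

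The statistic $y-k_1(y)$ vanishes when $y$ is insignificant. It can therefore be computed after selection, and it is nearly unbiased for every mean $\theta$.

**Lemma 3** (Least favourable cross-sections). *Fix $m\ge1$. For $n$ large enough and every $\tau\ge1/2$, there is a law $G_+$ on $\mathbb R^m$, with mirror image $G_-$, such that:*

*(a) $G_+$ has density at most $2$ with respect to $N(0,(\log n)I_m)$;*

*(b) $G_+$ has mean $(\eta,0,\dots,0)$, with $\eta\ge(\log n)^{-m-5}r_n(\tau)$;*

*(c) $G_\pm*N(0,I_m)$ has density $1\pm v$ with respect to $N(0,(1+\log n)I_m)$, where $v$ is odd, $|v|\le1/4$, and $|v(y)|\le1/(4\sqrt n)$ for $\|y\|>\tau$.*

We now state the main result.

**Proposition 1** (Semicircle law for $\nu^*$). *Under Assumptions A.1, A.2, B.1 and B.2, let $1\le\tau\le\sqrt T$ and let $n$ be large enough.*

*(i) For every first pass with threshold $\tau$,*
$$\mathcal R(\nu^*,\mathcal B_1)\ge(\log n)^{-m-6}\,\frac{\tau\,r_n(\tau)}{\sqrt T}.$$

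*(ii) For the pretest,*
$$\mathcal R(\nu^*,\mathcal B_\infty)\le C\,\frac{\tau\,r_n(\tau)}{\sqrt T}.$$

If $\log n\le\pi^2\tau^2/4$, then $r_n(\tau)=1$, and the cross-section buys at most a power of $\log n$. This is far more restrictive than a count of selected stocks suggests. For large $\tau$, the pretest selects a time-invariant stock with probability $\alpha=e^{-(1+o(1))\tau^2/2}$. Selected stocks thus become plentiful at $n\approx\alpha^{-1}$, but they yield a polynomial gain only beyond $n\approx\alpha^{-\pi^2/2}$.

For fixed $\tau$, we have
$$r_n(\tau)=(1+o(1))\,n^{-1/2}\exp\big(\tau\sqrt{\log n}\big).$$
The last factor dominates every power of $\log n$. Giving up selection consistency is therefore not enough to restore the rate $\sqrt{nT}$ on $\mathcal B_1$.

The arrays that produce the semicircle exponent in Proposition 1(i) have small pricing errors, and their time-variation coefficients are small but not zero. The next result shows that the same law can arise with sparse, exactly arbitrage-free arrays. Its target is $\bar B_{11}=n^{-1}\sum_iB_{i,11}$, the response of the first loading of the equally-weighted portfolio to the first instrument.

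**Proposition 2** (Semicircle law for the aOGL under no-arbitrage). *Under Assumptions A.1, A.2, B.1 and B.2, let $K\ge2$ and $\sigma_i=1$. Suppose that the regressor $Z_{t-1,1}f_{t,1}$ has sum of squares $T$ and is orthogonal to every other regressor of every stock. Let $O_i$ consist of the aOGL estimate with the groups of BGS and the OLS refit on the selected regressors. If $\tau=\sqrt T\delta^{1/(1+\check\gamma)}$ lies in $[1,\log n]$, then, for $n$ large enough,*
$$(\log n)^{-7}\,\frac{r_n(\tau)}{\sqrt T}\le\mathcal R(\bar B_{11},\mathcal B_0)\le\frac{3\tau\,r_n(\tau)}{\sqrt T}.$$

The orthogonality holds, for instance, if the sample distribution of factors, instruments and characteristics is invariant under a change of sign of $f_{t,1}$ and under a change of sign of $Z_{t-1,1}$.

For $\nu$ itself under exact no-arbitrage, we have a weaker bound that needs no orthogonality.

**Proposition 3** (Level and accuracy under no-arbitrage). *Under Assumptions A.1, A.2, B.1 and B.2, let $1/n\le\alpha\le1$ and let $n$ be large enough.*

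*(i) Every first pass with level $\alpha$ has $\mathcal R(\nu,\mathcal B_0)\ge c\,\{nT\alpha\log(e/\alpha)\}^{-1/2}$.*

*(ii) Every first pass with threshold $\tau\in[4\sqrt{\log n},\sqrt T]$ has $\mathcal R(\nu,\mathcal B_0)\ge c\tau/\sqrt T$.*

*(iii) A randomized pretest with level $\alpha$ has $\mathcal R(\nu^*,\mathcal B_\infty)\le C\{\log(e/\alpha)/(nT\alpha)\}^{1/2}$.*

By Lemma 1, the aOGL has a level tending to zero under the oracle tuning of BGS. Part (i) then gives $\sqrt{nT}\,\mathcal R(\nu,\mathcal B_0)\to\infty$. Their conditions allow $\delta=T^{-\kappa}$ with $1/2<\kappa<(1+\check\gamma)/2$. For that choice, part (ii) gives an error of at least $cT^{-\kappa/(1+\check\gamma)}$, which is of larger order than $T^{-1/2}$. These are worst-case statements, and they do not contradict the consistency result of BGS.

The randomized pretest in part (iii) also reports the full OLS fit for a random fraction $\alpha/2$ of the stocks. Tian and Taylor (2018) use randomization in a similar spirit, to preserve information after selection in a single data set.

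## 4 Numerical illustration

Take the BIC threshold $\tau^2=\log T$, whose level is $T^{-1/2+o(1)}$, and let $n=T^\gamma$. Table 1 gives the exponent $b$ in the best attainable error $T^{-b+o(1)}$ for $\nu^*$ on $\mathcal B_1$.

| First pass | $\gamma=1$ | $\gamma=2$ | $\gamma=3$ | $\gamma=4$ | $\gamma=6$ |
|---|---|---|---|---|---|
| No selection | 1.00 | 1.50 | 2.00 | 2.50 | 3.50 |
| Randomized, level $T^{-1/2}$ | 0.75 | 1.25 | 1.75 | 2.25 | 3.25 |
| Threshold $\sqrt{\log T}$ | 0.50 | 0.50 | 0.55 | 0.73 | 1.23 |

*Table 1: Exponents implied by Propositions 1 and 3.*

The last two rows have the same false selection probability, up to logarithms. Their difference is the cost of never reporting a small estimate. The table ignores logarithmic factors, which depend on $d$ and can be large in samples of realistic size.

## 5 Conclusions

A threshold in the first pass removes information that a large cross-section replaces only slowly. In the Gaussian panel with small pricing errors, the semicircle law gives the exact exponent of the loss. Under exact no-arbitrage, the consistency result of BGS cannot be upgraded to a uniform $\sqrt{nT}$ rate under their oracle tuning by changing the second pass alone. The bounds do not apply to procedures that return to the data. A practical remedy is to use the sparse fits to describe individual stocks and to pass the discarded scores on to the second pass.

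We do not determine the exact rate for $\nu$ from the aOGL under exact no-arbitrage, and we do not claim that Proposition 2 extends to correlated designs. Our upper bounds also rely on Gaussian errors with known variances.

## A Regularity conditions

The constant $M$ is fixed and sufficiently large, given $K,p,q$.

**Assumption B.1.** *For every $i$, the variance $\sigma_i^2$ and the eigenvalues of $T^{-1}\sum_tx_{i,t}x_{i,t}^\top$ lie in $[1/M,M]$.*

**Assumption B.2.** *The classes $\mathcal B_0,\mathcal B_1,\mathcal B_\infty$ consist of all arrays that meet their respective pricing conditions and satisfy $\max_i\|\beta_i\|\le M$ and $\mathrm{eig}_{\min}(Q_{33})\ge1/M$.*

The lower bounds start from the following array $\beta^\circ$. Its loadings $A_i^\circ$ cycle through $\{1\}\times\{-1,1\}^{K-1}$, and all its other coefficients vanish, so that $\nu=0$.

Write $\nu_t=\nu_{(0)}+\sum_l\nu_{(l)}Z_{t-1,l}$. Up to fixed scalings, the entries of $\beta_{3,i}\nu$ include $A_i^\top\nu_{(0)}$ and $A_i^\top\nu_{(l)}+B_{i,\cdot l}^\top\nu_{(0)}$. This system is triangular, and $n^{-1}\sum_iA_i^\circ A_i^{\circ\top}\to I_K$. Hence $\beta^\circ$ satisfies Assumption B.2 with a fixed margin. The same holds after setting $B_{i,21}=1$ for all $i$.

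Throughout the proofs, $\omega=\sqrt{\log n}$.

## B Proof of Lemma 1

Let $\|y_i\|\le\tau$. By (1), the penalized OLS coefficients have $\ell_1$-norm at most $C\tau/\sqrt T$. Assigning each coefficient to one of its groups shows that $\|v_g^{\rm init}\|\le C\tau/\sqrt T$ for every $g$.

At the time-invariant fit, the score $T^{-1}\sum_tx_{i,t}(R_{i,t}-\tilde\beta_i^\top x_{i,t})$ has norm at most $C\tau/\sqrt T$. That fit therefore satisfies the optimality conditions of (2) as soon as
$$C\tau/\sqrt T\le\delta\,(C\tau/\sqrt T)^{-\check\gamma},$$
which holds for $\tau=c\sqrt T\delta^{1/(1+\check\gamma)}$. The minimizing $\beta$ is unique by Assumption B.1. The output then consists of $\tilde\beta_i$ and its squared residuals, which are the same for $R_i$ and $R_i^\dagger$. $\square$

## C Proofs of Lemmas 2 and 3

Both lemmas come from one extremal problem: how large can the Fourier transform of a function supported in $[-\tau,\tau]$ be, if it stays below
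$$\Gamma(x)=\max\{e^{-x^2/2},n^{-1/2}\}\,?$$
This is a multiplier problem of the kind studied by Beurling and Malliavin (1962). We solve it by superposing elementary potentials, a device used for equilibrium measures by Buyarov and Rakhmanov (1999).

### C.1 The extremal potential

Put $\tau_*=2\omega/\pi$ and $a(s)=\sqrt{\omega^2-\pi^2s^2/4}$ for $0\le s\le\tau_*$. A change of variables gives
$$\log r_n(\tau)=-\frac{\omega^2}2+\int_0^{\min(\tau,\tau_*)}a(s)\,ds.$$
Consequently, for $\tau\ge1/2$ and large $n$,
$$r_n(\tau-1/\omega)\ge r_n(\tau)/e,\qquad r_n(\tau)\ge n^{-1/2}e^{\omega/3}.\tag{3}$$

For $0<\tau<\tau_*$ and $z=x+iy$, define, with the principal square root,
$$V(z)=-\frac{\omega^2}2+\int_0^\tau\operatorname{Re}\sqrt{a(s)^2-z^2}\,ds.$$
This function is continuous on $\mathbb C$ and harmonic outside $J=\{x\in\mathbb R:|x|\ge a(\tau)\}$.

For real $x$, the area of a quarter ellipse gives
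$$\int_0^\infty\sqrt{(\omega^2-x^2-\pi^2s^2/4)_+}\,ds=\tfrac12(\omega^2-x^2)_+.$$
If $x\in J$, the integrand vanishes for $s>\tau$. Hence, on the real line,
$$e^{V(x)}\le\Gamma(x)\ \text{ with equality on }J,\qquad e^{V(x)}\le e^{V(0)}=r_n(\tau).\tag{4}$$

Off the real line, $\varrho=\operatorname{Re}\sqrt{a^2-z^2}$ solves $(\varrho^2-y^2)(1+x^2/\varrho^2)=a^2$. It follows that $|y|\le\varrho\le a+|y|$, and that $\varrho$ is nonincreasing in $|x|$. For $|x|\le a$, the formula $(\operatorname{Re}\sqrt w)^2=(|w|+\operatorname{Re}w)/2$ gives $\varrho^2\le a^2-x^2+y^2+|xy|$. By monotonicity, $\varrho\le\sqrt{(a^2-x^2)_+}+|y|+\sqrt{a|y|}$ for all $x$. Integrating over $s$ yields
$$-\omega^2/2+\tau|y|\le V(z)\le V(0)+\tau|y|,\tag{5}$$
$$V(z)\le V(x)+\tau\big(|y|+\sqrt{\omega|y|}\big).\tag{6}$$

### C.2 Proof of Lemma 2

Let $h\in L^1(\mathbb R)$ be supported in $[-\tau,\tau]$. Suppose that $\hat h(z)=\int e^{izu}h(u)\,du$ satisfies $|\hat h|\le\Gamma$ on $\mathbb R$. We claim that $|\hat h|\le r_n(\tau)$ on $\mathbb R$.

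The claim is trivial if $\tau\ge\tau_*$. Otherwise, $\log|\hat h|-V$ is subharmonic on $\mathbb C\setminus J$. It is bounded above, by (5) and $|\hat h(z)|\le\|h\|_1e^{\tau|y|}$. It is nonpositive on $J$, by (4). The extended maximum principle (Ransford, 1995, Theorem 3.6.9) applies to subharmonic functions bounded above on a domain with non-polar boundary. It says that such a function is nonpositive if its upper limits are nonpositive at all boundary points outside a polar set, here $\{\infty\}$. Thus $|\hat h|\le e^V$, and (4) proves the claim.

Bernstein's inequality states that an entire function of exponential type $\tau$, bounded by $B$ on $\mathbb R$, has $j$-th derivative bounded by $\tau^jB$ on $\mathbb R$. Therefore
$$\Big|\int u^jh(u)\,du\Big|\le\tau^jr_n(\tau).\tag{7}$$

Let $\phi$ be the standard normal density. On real $L^1(\mathbb R)$, define the seminorm
$$\|h\|_*=\inf\big\{\sqrt n\,\|h_1\|_1+\|h_2\|_1:\ h=h_1+\phi*h_2\big\}.$$
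Then $|\hat h|\le\|h\|_*\Gamma$ on $\mathbb R$. By (7), the functional $h\mapsto\int u^jh$ is bounded by $\tau^jr_n(\tau)\|h\|_*$ on the functions supported in $[-\tau,\tau]$. The Hahn–Banach theorem extends it to $L^1(\mathbb R)$ with the same bound.

Since $\|h\|_*\le\sqrt n\|h\|_1$, the extension is represented by a function $k_j$ bounded by $\sqrt n\,\tau^jr_n(\tau)$. After a change on a null set, $k_j(u)=u^j$ on $[-\tau,\tau]$. Since $\|\phi*h\|_*\le\|h\|_1$, the continuous function $k_j*\phi$ is bounded by $\tau^jr_n(\tau)$. $\square$

### C.3 Proof of Lemma 3

Put $\tau'=\min(\tau,\tau_*)-1/\omega$. Let $V$ be the potential for $\tau'$, and let $r=e^{V(0)}$. By (3), $r\ge r_n(\tau)/e$.

*Step 1: an entire function that follows $V$.* We discretize the potential by the classical method of Koosis (1992, Chapter X). Define
$$N(t)=\frac1{2\pi}\int_0^{\tau'}\sqrt{(t^2-a(s)^2)_+}\,ds,\qquad F(z)=\prod_{k\ge1}\Big(1-\frac{z^2}{t_k^2}\Big),$$
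where $t_k>0$ solves $N(t_k)=k$. Since $t_k\ge2\pi k/\tau'$, the function $F$ is even and entire, and
$$F(x)\ge1-\tau'^2x^2/24\ge1/2\qquad\text{for }|x|\le1/\omega.\tag{8}$$

Fix $z=x+iy$ with $y\ne0$, and let $\ell(t)=\log|1-z^2/t^2|$. For each $a=a(s)$, substitute $u=\sqrt{t^2-a^2}$ and use
$$\int_0^\infty\log\Big|\frac{u^2+a^2-z^2}{u^2+a^2}\Big|\,du=\pi\big(\operatorname{Re}\sqrt{a^2-z^2}-a\big).$$
This gives $\int\ell\,dN=(V(z)-V(0))/2$.

The function $e^{2\ell(t)}$ is a convex quadratic in $t^{-2}$. If $|x|\le|y|$, then $\ell$ decreases to zero. Otherwise, it decreases to $\log(2|xy|/|z|^2)$ and then increases to zero. In both cases, its total increase is at most $\log(|z|/|y|)$. Integration by parts gives
$$\log|F(z)|-\int\ell\,dN=\int(N-\lfloor N\rfloor)\,d\ell\le\log\frac{|z|}{|y|}.$$
The boundary terms vanish because $N=0$ near zero and $\ell(\infty)=0$. Hence
$$r|F(z)|^2\le(|z|/|y|)^2e^{V(z)}.\tag{9}$$

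The zeros of $F$ are real, so $|F(x+iy)|$ increases with $|y|$. Taking $y=\omega^{-3}$ in (9), and using (4) and (6), we obtain
$$rF(x)^2\le e^2(1+\omega^6x^2)\,\Gamma(x)\qquad\text{for real }x.\tag{10}$$
Likewise, (5) and (9) for $|y|\ge1$, with monotonicity for $|y|<1$, give $|F(z)|^2\le C(1+|z|)^2e^{\tau'|y|}$ on $\mathbb C$.

*Step 2: compact support.* Let $W$ be the squared Fourier transform of a fixed smooth radial probability density supported in the ball of radius $1/2$ in $\mathbb R^m$. Then $W\ge0$, and $W\ge1/2$ on the unit ball. Set
$$H(\zeta)=rF(\|\zeta\|)^2\,W\Big(\frac{\zeta}{2\omega}\Big),\qquad \bar W(\zeta)=e^2(1+\omega^6\|\zeta\|^2)\,W\Big(\frac{\zeta}{2\omega}\Big).$$
By (10), $0\le H(\zeta)\le\Gamma(\|\zeta\|)\bar W(\zeta)$. Moreover, $I=\int\|\zeta\|\bar W(\zeta)\,d\zeta\le C\omega^{m+9}$.

Since $F$ is even, $H$ extends to an entire function on $\mathbb C^m$. Using $|\operatorname{Im}\sqrt{\zeta^\top\zeta}|\le\|\operatorname{Im}\zeta\|$, we get, for every $k$,
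$$|H(\zeta)|\le C_{k,n}(1+\|\zeta\|)^{-k}e^{\tau''\|\operatorname{Im}\zeta\|},\qquad\tau''=\tau'+\frac1{2\omega}.$$
By the Paley–Wiener theorem, an entire function with these bounds is the Fourier transform of a smooth function supported in the ball of radius $\tau''$. Differentiating the inverse transform gives
$$\int_{\mathbb R^m}\zeta_1\sin(\zeta^\top x)H(\zeta)\,d\zeta=0\qquad\text{for }\|x\|>\tau''.\tag{11}$$

*Step 3: the two laws.* Define the odd function
$$u(x)=\frac1{4I}\int_{\|\zeta\|\le\omega}\zeta_1\sin(\zeta^\top x)H(\zeta)e^{\|\zeta\|^2/2}\,d\zeta.$$
On the domain of integration, $\Gamma(\|\zeta\|)=e^{-\|\zeta\|^2/2}$, so $|u|\le1/4$. Convolution with the standard normal density $\phi_m$ removes the factor $e^{\|\zeta\|^2/2}$. For $\|x\|>\tau''$, identity (11) then gives
$$|(u*\phi_m)(x)|\le\frac1{4I}\int_{\|\zeta\|>\omega}\|\zeta\|H(\zeta)\,d\zeta\le\frac1{4\sqrt n}.$$

Put $\varsigma=\omega/\sqrt{1+\omega^2}$. Let $G_\pm$ have density $1\pm u(\theta/\varsigma)$ with respect to $N(0,\omega^2I_m)$. These are mirror-image probability laws, and (a) holds.

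Under the Gaussian reference law, $\theta/\varsigma$ given $y=\theta+N(0,I_m)$ is $N(\varsigma y,I_m)$. Hence $v(y)=(u*\phi_m)(\varsigma y)$. Since $\varsigma\ge1-1/(2\omega^2)$ and $\tau_*\le\omega$, we have $\varsigma\tau\ge\tau''$, and (c) follows.

Finally, $X=\theta/\varsigma$ is $N(0,(1+\omega^2)I_m)$ under the reference law, so
$$E[X\sin(\zeta^\top X)]=(1+\omega^2)\,\zeta\, e^{-(1+\omega^2)\|\zeta\|^2/2}.$$
As $H$ is radial, only the first coordinate of the mean of $G_+$ is nonzero, and it equals
$$\eta=\frac{\varsigma(1+\omega^2)}{4I}\int_{\|\zeta\|\le\omega}\zeta_1^2H(\zeta)e^{-\omega^2\|\zeta\|^2/2}\,d\zeta.$$
The integrand is nonnegative, and (8) gives $H\ge r/8$ for $\|\zeta\|\le1/\omega$. Therefore $\eta\ge c\,\omega^{-2m-9}r$, which implies (b) for large $n$. $\square$

## D Proof of Proposition 1

All our lower bounds use the following form of Le Cam's argument. Take two priors on the array, each independent across stocks, and suppose that:

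- for every stock, the two laws of $O_i$ have squared Hellinger distance $\int(\sqrt{dP_+}-\sqrt{dP_-})^2\le1/(4n)$;
- under prior $\pm$, with probability tending to one, the array lies in $\mathcal B$ and the target is within $\Delta/4$ of a point $\vartheta_\pm$, where $\Delta=\|\vartheta_+-\vartheta_-\|$.

The joint laws of the outputs are then within $1/2$ in total variation. Under one of the priors, any estimator errs by at least $\Delta/4$ with probability at least $1/4-o(1)$. Hence $\mathcal R(\vartheta,\mathcal B)\ge c\Delta$.

**Part (i).** If $\tau\ge4\omega$, the claim follows from Proposition 3(ii), whose proof does not use the present result. Assume $\tau<4\omega$.

Draw the $\theta_i$ independently from $G_\pm$, and set $\beta_i=\beta_i^\circ+L_i\theta_i$. By (1), $y_i$ has conditional mean $\theta_i$, while $\tilde\beta_i$ has mean $\beta_i^\circ$ whatever $\theta_i$ is. By Lemma 3(a), $\max_i\|L_i\theta_i\|\le C\log n/\sqrt T$ with probability tending to one. On that event, the array belongs to $\mathcal B_1$.

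The marginal law of $R_i$ has density $1\pm v(y_i)$ with respect to a Gaussian law that is invariant under $R_i\mapsto R_i^\dagger$. On $\{\|y_i\|\le\tau\}$, the output is invariant under this map and $v$ changes sign. We can therefore replace $v$ by $v\mathbf 1\{\|y_i\|>\tau\}$ without changing the law of $O_i$. Since $(\sqrt{1+v}-\sqrt{1-v})^2\le2v^2$, Lemma 3(c) bounds the squared Hellinger distance by $1/(8n)$.

It remains to separate the targets. The summands of $Q_{33}$ and $Q_{31}$ are quadratic polynomials in $L_i\theta_i$ with bounded coefficients. The laws $G_\pm$ have opposite means and equal second moments. Thus
$$E_\pm Q_{33}=\bar Q_{33}\pm D_{33},\qquad E_\pm Q_{31}=\bar Q_{31}\pm D_{31},$$
where $\|D_{33}\|+\|D_{31}\|\le C\eta/\sqrt T=o(1)$. The eigenvalues of $\bar Q_{33}$ are bounded away from zero and infinity. Also $\|\bar Q_{31}\|\le C\omega^2/T$, because $\beta_{1,i}^\circ=0$.

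The fluctuations of $Q_{33}$ and $Q_{31}$ are $O_p(\omega/\sqrt{nT})$. This is $o_p(\eta/\sqrt T)$, by (3) and Lemma 3(b). It follows that
$$\nu^*=\bar Q_{33}^{-1}(\bar Q_{31}\pm D_{31})+o_p(\eta/\sqrt T).$$

Consider the column of $\beta_{3,i}^\circ$ that multiplies the first entry of $\nu_{(1)}$. Its only nonzero element is in the row of $Z_{t-1,1}$, and it is a fixed positive multiple of $A_{i,1}^\circ=1$. The coefficient of $Z_{t-1,1}$ in $\beta_i$ is $s_i\theta_{i,1}$, where $s_i\ge c/\sqrt T$ is its OLS standard error. Hence $\|D_{31}\|\ge c\eta/\sqrt T$, and Le Cam's argument gives
$$\mathcal R(\nu^*,\mathcal B_1)\ge c(\log n)^{-m-5}r_n(\tau)/\sqrt T.$$
Since $\tau<4\sqrt{\log n}$, this proves (i) for large $n$.

**Part (ii).** Each entry of $Q_{33}$ and $Q_{31}$ has the form $n^{-1}\sum_i\Phi(\beta_i)$ for a fixed quadratic form $\Phi$. The statistic
$$\hat\Phi_i=\Phi(\hat\beta_i^{\rm OLS})-\tfrac12\operatorname{tr}\big(\nabla^2\Phi\,\operatorname{Var}\hat\beta_i^{\rm OLS}\big)$$
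is unbiased for $\Phi(\beta_i)$ and has variance at most $C/T$. Substitute (1), and rotate the coordinates of $y_i$ to diagonalize the quadratic term. We obtain
$$\hat\Phi_i=c_{i,0}+\sum_{l=1}^m\big(c_{i,l}\,y_{i,l}+d_{i,l}\,y_{i,l}^2\big).\tag{12}$$
The $c_{i,l}$ are known functions of $\tilde\beta_i$, with $Ec_{i,l}^2\le C/T$ for $l\ge1$. The $d_{i,l}$ are known constants with $|d_{i,l}|\le C/T$. Define
$$\check\Phi_i=\hat\Phi_i-\sum_{l=1}^m\big(c_{i,l}\,k_1(y_{i,l})+d_{i,l}\,k_2(y_{i,l})\big).$$
If $\|y_i\|\le\tau$, then $\check\Phi_i=c_{i,0}$. Otherwise, the pretest reveals both $y_i$ and $\tilde\beta_i$. So $\check\Phi_i$ is a function of $O_i$.

Now use Lemma 2, the independence of $\tilde\beta_i$ and $y_i$, and $\tau\le\sqrt T$. The subtracted sum has mean at most $C\tau r_n(\tau)/\sqrt T$ in absolute value, and standard deviation at most $\sqrt n$ times that bound. The stocks are independent and $r_n(\tau)\ge n^{-1/2}$. Hence $n^{-1}\sum_i\check\Phi_i$ has root mean squared error at most $C\tau r_n(\tau)/\sqrt T$.

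This yields a symmetric estimate $\check Q_{33}$ and an estimate $\check Q_{31}$. Put $\check\nu=\check Q_{33}^{-1}\check Q_{31}$ if $\mathrm{eig}_{\min}(\check Q_{33})\ge1/(2M)$, and $\check\nu=0$ otherwise. In both cases, Assumption B.2 gives
$$\|\check\nu-\nu^*\|\le C\big(\|\check Q_{33}-Q_{33}\|+\|\check Q_{31}-Q_{31}\|\big),$$
which proves (ii). $\square$

## E Proof of Proposition 2

Fix a stock. In BGS, the regressors $Z_{t-1,1}^2$ and $Z_{t-1,1}f_{t,k}$ appear only in the $K$ groups $g_k=\{Z_{t-1,1}^2,\ Z_{t-1,1}f_{t,k}\}$. Let $z_0$ and $z_k$ be $\sqrt T$ times their OLS coefficients. By orthogonality, $z_1\sim N(\sqrt TB_{i,11},1)$ is independent of the other OLS coefficients and of the residuals.

By the equality case of the triangle inequality, the initial decomposition shares $z_0$ among the groups in proportion to $|z_k|$. Almost surely, therefore,
$$\sqrt T\,\|v_{g_k}^{\rm init}\|=\chi|z_k|,\qquad\chi=\Big\{1+z_0^2\Big/\Big(\sum_{k\ge1}|z_k|\Big)^2\Big\}^{1/2}.$$

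Let $\hat\beta$ be the aOGL estimate, and let $S=T^{-1/2}\sum_tx_{i,t}(R_{i,t}-\hat\beta^\top x_{i,t})$. The optimality conditions of (2) are
$$\|S_{g_k}\|\le w_k:=\tau^{1+\check\gamma}(\chi|z_k|)^{-\check\gamma},\qquad S_{g_k}=w_k\frac{v_{g_k}}{\|v_{g_k}\|}\ \text{ if }v_{g_k}\ne0.\tag{13}$$
Write $S_{g_k}=(S_0,S_k)$. Orthogonality gives $S_1=z_1-\sqrt T\hat B_{11}$.

**Upper bound.** If $\hat B_{11}=0$, then (13) gives $|z_1|\le\tau^{1+\check\gamma}|z_1|^{-\check\gamma}$. In that case $|z_1|\le\tau$, and $z_1-k_1(z_1)=0$. If $\hat B_{11}\ne0$, the refit reveals $z_1$. Thus $z_1-k_1(z_1)$ is a function of the output.

Average this statistic over the stocks and divide by $\sqrt T$. By Lemma 2, the root mean squared error is at most $(n^{-1/2}+2\tau r_n(\tau))/\sqrt T\le3\tau r_n(\tau)/\sqrt T$.

**Lower bound.** Apply Lemma 3 with $m=1$ and threshold $\tau_1=\min(\tau,\omega)-1/\omega$. By (3), $r_n(\tau_1)\ge r_n(\tau)/e$. Starting from $\beta^\circ$, set $B_{i,21}=1$ and $B_{i,11}=\theta_i/\sqrt T$, with the $\theta_i$ drawn independently from $G_\pm$. All intercept coefficients vanish, so no-arbitrage holds with $\nu=0$. The array lies in $\mathcal B_0$ with probability tending to one.

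The event $\mathcal E=\{|z_0|\le\log n,\ |z_2|\ge\sqrt T/2\}$ does not involve $z_1$, and its complement has probability $o(1/n)$. On $\mathcal E\cap\{0<|z_1|\le\tau_1\}$,
$$\frac{w_1-w_2}{|z_1|}=\Big(\frac\tau{|z_1|}\Big)^{1+\check\gamma}\chi^{-\check\gamma}\Big(1-\Big|\frac{z_1}{z_2}\Big|^{\check\gamma}\Big)\ge(1+\omega^{-2})(1-CT^{-c})>1$$
for large $n$, because $\omega^2\le\bar\gamma\log T$.

Suppose that $\hat B_{11}\ne0$ on this event. By (13), $S_1$ has the sign of $\hat B_{11}$, so $|S_1|\le|z_1|$. The condition for $g_2$ gives $|S_0|\le w_2$. Then $w_1=\|S_{g_1}\|\le|z_1|+w_2$, a contradiction. Hence $\hat B_{11}=0$.

Reversing the sign of $z_1$ leaves the weights unchanged. By orthogonality and uniqueness of the minimizer, it reverses $\hat B_{11}$ and leaves the rest of $\hat\beta$ unchanged. On $\mathcal E\cap\{|z_1|\le\tau_1\}$, the estimate and the refit are therefore even in $z_1$.

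As in Appendix D, we may set $v$ to zero on that event. The squared Hellinger distance between the two laws of $O_i$ is then at most $1/(8n)+o(1/n)$. By (3), $\bar B_{11}=\pm\eta/\sqrt T+o_p(\eta/\sqrt T)$, and Lemma 3(b) gives $\eta\ge(\log n)^{-6}r_n(\tau)/e$. Le Cam's argument completes the proof. $\square$

## F Proof of Proposition 3

Regress the first instrument on the constant and the factors:
$$Z_{t-1,1}=\rho_0+\rho^\top f_t+Z_t^\perp.$$
The coefficients are bounded by Assumption B.1. They are common to all stocks because the panel is balanced. For a small $h>0$, take $B_i=0$, $C_i=0$, and
$$A_i=A_i^\circ\mp h\rho,\qquad \nu_t=\pm\frac{h\,(Z_{t-1,1}-\rho_0)}{1\mp h\rho_1}\,(1,0,\dots,0)^\top.$$
For $h\le c$, both arrays lie in $\mathcal B_0$, and their values of $\nu$ differ by at least $h$.

The mean return is $A_i^{\circ\top}f_t\pm hZ_t^\perp$, so the map $R_i\mapsto R_i^\dagger$ exchanges the two laws of $R_i$. Their densities with respect to the law at $h=0$ are $\exp(\pm\mu_iY-\mu_i^2/2)$. Here $Y$ is standard normal at $h=0$ and changes sign under the map, and
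$$\mu_i=h\|Z^\perp\|/\sigma_i=\|\theta_i\|\le Ch\sqrt T.$$

**Part (i).** Let $\mathcal E_i$ be the event in the definition of the level, and let $L=\log(e/\alpha)$. On $\mathcal E_i$, we may replace both densities by their average without changing the laws of $O_i$. The squared Hellinger distance is then at most
$$E\big[4\sinh^2(\mu_iY/2)\mathbf 1_{\mathcal E_i^c}\big]\le\mu_i^2\,\alpha^{1-1/L}\,\|Y^2\|_{2L}\,\|e^{\mu_i|Y|}\|_{2L}\le C\mu_i^2\,\alpha L\,e^{L\mu_i^2},$$
by Hölder's inequality. Take $h^2=c/(nT\alpha L)$. Since $n\alpha\ge1$, the last bound is at most $1/(4n)$ for small $c$. Le Cam's argument gives (i).

**Part (ii).** Take $h=c\tau/\sqrt T$, with $c$ so small that $\mu_i\le\tau/2$. Then
$$P\Big(\max_i\|y_i\|>\tau\Big)\le nP(\chi_m^2>4\log n)\to0.$$
Couple the two panels by $R_i\mapsto R_i^\dagger$. All outputs coincide with probability tending to one, so the minimax error is at least $ch$.

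**Part (iii).** Choose $\tau$ with $P(\chi_m^2>\tau^2)=\alpha/2$, so that $\tau^2\le CL$. Let the $U_i$ be independent Bernoulli variables with mean $\alpha/2$. Report $U_i$ and $\tilde\beta_i$, and also report $y_i$ if $\|y_i\|>\tau$ or $U_i=1$. This first pass has level $\alpha$.

In the notation of (12), the statistic
$$c_{i,0}+(\hat\Phi_i-c_{i,0})\Big(\mathbf 1\{\|y_i\|>\tau\}+\frac{2U_i}\alpha\mathbf 1\{\|y_i\|\le\tau\}\Big)$$
is a function of the output and is unbiased for $\Phi(\beta_i)$. Its variance is at most $C/T+C\tau^2/(\alpha T)$. Averaging over the stocks, and forming $\check\nu$ as in Appendix D, proves (iii). $\square$
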